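# Worst-case minimax rates for estimators of loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $X\sim N_d(\theta,I_d)$ and a given first-stage estimator $\hat\theta$, consider estimating the incurred loss $L=\|\hat\theta(X)-\theta\|^2$. When $\hat\theta(X)=X$, the minimax root mean squared error is $\sqrt{2d}$. We determine, for large $d$, how large this error can be when $\hat\theta$ is subject to no smoothness or equivariance condition.

Among estimators with $\sup_\theta \mathbb E_\theta L^2\le r^2$, where $r\ge5d$, the largest minimax mean squared error has exact order $r\,d^{3/4}$. For $r=5d$ the error is thus $d^{7/8}$, and this order is attained by a first-stage estimator that dominates $X$. For estimators that stay within $2\sqrt d$ of $X$, the order $d^{7/8}$ is exact under quartic second-stage loss, up to a logarithmic factor. If the risk is averaged over signal strengths in a window of relative width $\eta\in[d^{-1/3},1]$, the exact order for this second class is $d^{3/4}\eta^{-1/4}$, both in root mean square and in probability. Without averaging, these last two criteria are only located between $d^{5/6}$ and $d^{7/8}$. The least favourable priors are built from spherical codes at channel capacity. The upper bounds are existence results.

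## 1. Introduction

An estimate of a normal mean is more useful when it comes with a report of its error. Johnstone (1988) treated such a report as an estimator $\hat L$ of the incurred loss $L$. He showed that the constant $d$ is minimax for the loss of $\hat\theta(X)=X$, with risk $2d$. Allard and Marchand (2023) extended this finding to many first-stage and second-stage losses, to an unknown variance and to Gamma models, and they noted how little is known about minimaxity in loss estimation. In their results for a given loss, the first-stage estimator is equivariant and the minimax report is a constant. Much of the remaining literature, surveyed by Fourdrinier and Wells (2012), concerns dominance for particular first-stage estimators.

Procedures in common use involve selection, tuning and search, and a constant report says little about them. If $\hat\theta$ is 1-Lipschitz and stays within $O(\sqrt d)$ of $X$, the unbiased estimator of Stein (1981) still has error $O(\sqrt d)$, by an identity of Bellec and Zhang (2021). For discontinuous procedures there are corrections to Stein's formula (Tibshirani, 2015; Mikkelsen and Hansen, 2018), as well as methods that apply $\hat\theta$ to noisier data (Robins and van der Vaart, 2006; Oliveira, Lei and Tibshirani, 2021). Lower bounds are known at the scale $\sqrt d$ (Li, 1989) and for sparse regression (Cai and Guo, 2018).

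These works leave a basic question unanswered. Is the rate $\sqrt d$ always achievable by a sufficiently good $\hat L$, and if not, what replaces it? We show that it fails by a power of $d$, for every choice of $\hat L$, even when $\hat\theta$ is minimax. We also identify that power in the three cases of Table 1.

**Table 1.** Worst-case order of the minimax error, for large $d$.

| First-stage estimators | Measure of $\hat L-L$ | Order |
|---|---|---|
| $\sup_\theta\mathbb E_\theta L^2\le 25d^2$ | root mean square | $d^{7/8}$ |
| within $2\sqrt d$ of $X$ | fourth root of the fourth moment | $d^{7/8}$, up to $\sqrt{\log d}$ |
| within $2\sqrt d$ of $X$ | root mean square or in probability, averaged over a window $\eta\in[d^{-1/3},1]$ | $d^{3/4}\eta^{-1/4}$ |

The main work lies in the lower bounds. They use the random spherical codes of Shannon (1959), in the critical range of rates studied by Polyanskiy, Poor and Verdú (2010). In that range there is a thin set of observations for which one cannot tell whether a nearby codeword is the true mean or an accident of the noise. We show that this set has small probability under every $\theta$, and we build estimators whose loss depends strongly on the answer.

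The matching upper bounds use the relation between the posterior covariance and the derivative of the Bayes risk (Payaró and Palomar, 2009; Guo, Wu, Shamai and Verdú, 2011). Averaging over a small perturbation to control posterior correlations is an idea familiar from Montanari (2008). A link between conditional variances and the estimability of an algorithm's error appears in Gastpar, Nachum, Shafer and Weinberger (2024).

Section 2 defines the criteria and reduces the upper bounds to Bayesian calculations. Section 3 bounds the Bayes risk of loss estimation and constructs the least favourable priors. Section 4 contains the minimax rates, with consequences for scale invariant second-stage losses and for estimation after selection. Three technical lemmas are proved in the Appendix.

## 2. Definitions and preliminaries

Throughout, $X=\theta+Z$ with $Z\sim N_d(0,I_d)$ and $\theta\in\mathbb R^d$. Any known variance reduces to this case by scaling. Estimators are Borel functions of $X$, the first-stage loss is $L=\|\hat\theta(X)-\theta\|^2$, and $\hat L$ may be chosen with full knowledge of the function $\hat\theta$. The letters $c,C$ denote positive absolute constants whose values may change. "Large $d$" means that $d$ exceeds an absolute constant.

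For $\vartheta\in\mathbb R^d$ and $\eta\in[0,1]$, let $\mathbb P_{\vartheta,\eta}$ be the law under which
$$\theta=e^{\eta U}\vartheta,\qquad U\sim \text{Uniform}(0,1)\ \text{ independent of } Z. \tag{1}$$
The variable $U$ is not observed. For $p\in\{2,4\}$, define
$$M_{p,\eta}(\hat\theta)=\inf_{\hat L}\ \sup_{\vartheta\in\mathbb R^d}\ \mathbb E_{\vartheta,\eta}\,|\hat L(X)-L|^p .$$
The case $\eta=0$ is the ordinary minimax risk. For $\eta>0$, the frequentist risk is averaged along a segment of each ray before the supremum is taken. This measures how precisely the signal strength must be tuned for loss estimation to be hard. We set
$$\bar\eta=\max(\eta,d^{-1/2}).$$

**Definition 1.** The class $\mathcal C(r)$ consists of the estimators with $\sup_\theta\mathbb E_\theta L^2\le r^2$. The class $\mathcal B$ consists of the estimators with $\|\hat\theta(x)-x\|\le2\sqrt d$ for all $x$.

Membership in $\mathcal C(r)$ says that the trivial report $\hat L=0$ has risk at most $r^2$. Minkowski's inequality gives $\mathcal B\subset\mathcal C(10d)$ for $d\ge3$.

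**Example 1.** Johnstone's result reads $M_{2,0}(X)=2d$. For Lipschitz $\hat\theta$, Bellec and Zhang (2021, Theorem 3.1) show that Stein's unbiased estimator of $L$ has risk
$$\mathbb E_\theta\big\{4\|\hat\theta-X\|^2+4\operatorname{tr}[(\nabla\hat\theta)^2]\big\}-2d .$$
Hence $M_{2,0}(\hat\theta)\le18d$ for every 1-Lipschitz member of $\mathcal B$.

The following version of the classical minimax theorem is proved in the Appendix.

**Lemma 1.** Let $p\in\{2,4\}$, and let $\theta=e^{\eta U}\vartheta$, where $U$ is bounded and $U,\vartheta,Z$ are independent. Let $\psi(\theta,x)$ be Borel, with $\mathbb E_\theta|\psi(\theta,X)|^p$ locally bounded in $\theta$. Suppose that for every finitely supported prior on $\vartheta$, some estimator $T$ satisfies $\mathbb E|T(X)-\psi(\theta,X)|^p\le B$. Then a single estimator satisfies this inequality for every fixed $\vartheta\in\mathbb R^d$.

## 3. Bayesian estimators of loss

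### 3.1. Upper bounds on the Bayes risk

In this subsection $\theta=e^{\eta U}\vartheta$, where $\vartheta$ has a finitely supported prior. We replace the uniform law of $U$ by the density
$$q(t)=\tfrac{15}{32}(1-t^2/4)^2\,\mathbb I_{[-2,2]}(t),$$
which has Fisher information $5/2$. Since $q\ge1/4$ on $[0,1]$, a risk bound under $q$ implies the same bound under (1), multiplied by 4. Write $\hat\theta_\pi(x)=\mathbb E(\theta|x)$ and $\Sigma(x)=\operatorname{Cov}(\theta|x)$, and recall that $\nabla\hat\theta_\pi=\Sigma$.

**Lemma 2.** For every such prior and $d\ge2$:

**(a)** $\mathbb E\operatorname{tr}\Sigma^2(X)\le7d/\bar\eta$;

**(b)** for every Borel $u:\mathbb R^d\to\mathbb R^d$ with $\|u\|\le1$,
$$\mathbb E\big\{u(X)^\top(\theta-\hat\theta_\pi(X))\big\}^4\le C\,(d/\bar\eta)\log^2d .$$

*Proof.* **(a)** The prior has compact support, which justifies the differentiations below. Put $D=\|\theta-\hat\theta_\pi(X)\|^2$. Since $\theta-\hat\theta_\pi=\mathbb E(Z|X)-Z$, we have $\mathbb ED\le d$ and $(\mathbb ED^2)^{1/2}\le4\sqrt{d(d+2)}\le7d$.

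Apply Stein's identity to the vector field $ZD$, and then condition on $X$ using $Z=(X-\hat\theta_\pi)-(\theta-\hat\theta_\pi)$. This gives
$$\mathbb E\{(\|Z\|^2-d)D\}=-2\,\mathbb E\{Z^\top\Sigma(\theta-\hat\theta_\pi)\}=2\,\mathbb E\operatorname{tr}\Sigma^2. \tag{2}$$
By the Cauchy–Schwarz inequality, $\mathbb E\operatorname{tr}\Sigma^2\le5d^{3/2}$.

For $\eta>0$, regard $D$ as a function of $(U,\vartheta,Z)$, so that $\partial D/\partial U=2\eta(\theta-\hat\theta_\pi)^\top(I_d-\Sigma)\theta$. Conditioning on $X$ on the left, and integrating by parts on the right,
$$2\eta\,\mathbb E(\operatorname{tr}\Sigma-\operatorname{tr}\Sigma^2)=\mathbb E\frac{\partial D}{\partial U}=-\mathbb E\Big\{\frac{q'(U)}{q(U)}D\Big\}.$$
Hence $\mathbb E\operatorname{tr}\Sigma^2\le d+7d\sqrt{5/2}/(2\eta)\le7d/\eta$. The two bounds together give (a).

**(b)** Let $\Sigma_t$ be the posterior covariance given an observation from $N_d(\theta,I_d/t)$. We use the known formula
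$$\frac{d}{dt}\,\mathbb E\operatorname{tr}\Sigma_t=-\mathbb E\operatorname{tr}\Sigma_t^2 .$$
At $t=1$ it follows from (2): the score for $t$ is $-(\|Z\|^2-d)/2$, and the variation of the posterior mean contributes nothing. The general case follows by scaling. Part (a), applied to $\sqrt t\,\theta$, bounds $\mathbb E\operatorname{tr}\Sigma_t^2$ by $7d/\bar\eta$ for $t\ge1$.

Now observe also $W=\sqrt\tau\,\theta+Z'$, with $Z'$ an independent copy of $Z$, and put $\tilde\theta=\mathbb E(\theta|X,W)$. The pair $(X,W)$ is equivalent to one observation of precision $1+\tau$, so
$$\mathbb E\|\tilde\theta-\hat\theta_\pi\|^2=\mathbb E\operatorname{tr}\Sigma_1-\mathbb E\operatorname{tr}\Sigma_{1+\tau}\le7\tau d/\bar\eta .$$
With $Y=u(X)^\top Z'$, we have $\sqrt\tau\,u^\top(\theta-\tilde\theta)=\mathbb E(Y|X,W)-Y$. By the Cauchy–Schwarz and Jensen inequalities, this variable has moment generating function at most $e^{2\lambda^2}$. Thus $\Delta=u^\top(\theta-\hat\theta_\pi)$ satisfies
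$$\mathbb P(|\Delta|>2s)\le2e^{-\tau s^2/8}+\frac{7\tau d}{\bar\eta s^2}=\frac2d+\frac{56\,d\log d}{\bar\eta\,s^4},$$
where we chose $\tau=8s^{-2}\log d$. Integrating against $s^3$ over $[1,2\sqrt d]$ gives the stated bound for $\min(|\Delta|,4\sqrt d)$.

On the event $|\Delta|>4\sqrt d$, we have $|\Delta|\le2(|\Delta|-2\sqrt d)\le2\{V+\mathbb E(V|X)\}$, where $V=(\|Z\|-\sqrt d)_+$. Gaussian concentration gives $\mathbb EV^4\le C$, which completes the proof. ∎

**Theorem 1.** Let $d\ge2$. For every prior of this subsection and every first-stage estimator $\hat\theta$, there is an estimator $\hat L$ such that:

**(a)** if $\hat\theta\in\mathcal C(r)$ with $r\ge d$, then $\mathbb E(\hat L-L)^2\le C\,r\sqrt{d/\bar\eta}$;

**(b)** if $\hat\theta\in\mathcal B$, then $\mathbb E(\hat L-L)^4\le C\,(d^3/\bar\eta)\log^2d$.

*Proof.* Put $g=\hat\theta(X)-X$ and $\hat L=\|g\|^2+2g^\top(X-\hat\theta_\pi)+d$. Then
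$$\hat L-L=2g^\top(\theta-\hat\theta_\pi)-(\|Z\|^2-d).$$
In case (a), the inequality $\|g\|^2\le2L+2\|Z\|^2$ gives $(\mathbb E\|g\|^4)^{1/2}\le6r$. Therefore
$$\mathbb E(\hat L-L)^2\le8\,\mathbb E(g^\top\Sigma g)+4d\le48r\,(\mathbb E\operatorname{tr}\Sigma^2)^{1/2}+4d,$$
and Lemma 2(a) applies. In case (b), use Lemma 2(b) with $u=g/(2\sqrt d)$, together with $\mathbb E(\|Z\|^2-d)^4\le Cd^2$. ∎

### 3.2. Priors built from a spherical code

We first work in an auxiliary dimension $n$. Let $\phi$ and $m_0$ be the $N_n(0,I_n)$ and $N_n(0,2I_n)$ densities, and let $N=\lfloor2^{n/2}\rfloor$. For $w\in\mathbb R^n$ with $\|w\|^2=n$, define
$$A(w)=\big\{y:\ 2n\le\|y\|^2\le2n+\sqrt n,\ \ 2n-4\le\|y-2w\|^2\le2n\big\}.$$
The reason for this definition is the identity
$$\phi(y-w)=2^{n/2}\,m_0(y)\exp\big\{n/2-\|y-2w\|^2/4\big\}. \tag{3}$$
On $A(w)$, an atom of mass $1/N$ at $w$ explains $y$ about as well as the whole $N_n(0,I_n)$ prior does. The next lemma is proved in the Appendix.

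**Lemma 3.** There are constants $c_1>0$, $C_1\ge1$ and $n_0\ge100$ with the following property. For $n\ge n_0$, one can choose $w_1,\dots,w_N$ of norm $\sqrt n$ so that $A=\bigcup_iA(w_i)$ satisfies
$$\textbf{(a)}\ \int_Am_0(y)\,dy\ge\frac{c_1}{\sqrt n},\qquad\qquad\textbf{(b)}\ \sup_{\mu\in\mathbb R^n}\int_A\phi(y-\mu)\,dy\le\frac{C_1}{\sqrt n}.$$

Fix such points, and define the prior
$$\pi_n=\frac1{2N}\sum_{i=1}^N\delta_{w_i}+\frac12N_n(0,I_n).$$
For $y\in A$, let $w(y)$ be the first $w_i$ with $y\in A(w_i)$, and let $v(y)$ be the unit vector in the direction of $w(y)-y/2$. Consider two sets of possible means:
$$G_0(y)=\{w(y)\},\qquad G_1(y)=\big\{\xi:\ \|\xi-y/2\|^2\le n/2,\ \ v(y)^\top(\xi-y/2)\le0\big\}.$$
Since $\|w(y)-y/2\|^2\ge n/2-1$, these sets are far apart:
$$v(y)^\top\{w(y)-\xi\}\ge0.7\sqrt n\qquad\text{for all }\xi\in G_1(y). \tag{4}$$
Both remain plausible after $y$ is observed, even if the signal is slightly rescaled.

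**Lemma 4.** For $y\in A$, $1\le s\le e^{1/\sqrt n}$ and $k\in\{0,1\}$,
$$\int_{G_k(y)}\phi(y-s\xi)\,\pi_n(d\xi)\ge c_2\,m_0(y),\qquad c_2=e^{-6}/8 .$$

*Proof.* Take first $s=1$. For $k=0$, the integral is at least $m_0(y)/2$ by (3). Under the normal component of $\pi_n$, the posterior is $N_n(y/2,I_n/2)$. It gives $G_1(y)$ probability $\frac12\mathbb P(\chi^2_n\le n)\ge\frac14$. So the integral for $k=1$ is at least $m_0(y)/8$.

Every $\xi\in G_0(y)\cup G_1(y)$ satisfies $\|\xi-y/2\|^2\le n/2\le\|y\|^2/4$. Hence $\xi^\top(y-\xi)\ge0$ and $\|\xi\|^2\le\|y\|^2\le3n$. Since $0\le s-1\le2/\sqrt n$,
$$\frac{\phi(y-s\xi)}{\phi(y-\xi)}=\exp\big\{(s-1)\,\xi^\top(y-\xi)-\tfrac12(s-1)^2\|\xi\|^2\big\}\ge e^{-6}. \qquad ∎$$

### 3.3. Least favourable priors

We now place many copies of $\pi_n$ in $\mathbb R^d$, tuned to different signal strengths. The first-stage estimators will be perturbations of the positive-part James–Stein estimator
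$$\hat\theta_+(x)=\big(1-(d-2)/\|x\|^2\big)_+\,x,$$
which satisfies $\|\hat\theta_+(x)-x\|\le\sqrt{d-2}$.

**Theorem 2.** Let $\eta\in[0,1]$, and let $n,h,l$ be integers with
$$n\ge n_0,\qquad1\le h\le\frac{\sqrt n}{10C_1},\qquad l=\lfloor\eta\sqrt n\rfloor+1,\qquad n(hl+1)\le d. \tag{5}$$
There exist a Borel map $u:\mathbb R^d\to\mathbb R^d$ and a proper prior for $\vartheta$ in (1) with the following properties.

**(a)** $\|u(x)\|\in\{0,1\}$ for all $x$, $u(x)=0$ when $\|x\|^2>100d$, and $\sup_\theta\mathbb P_\theta(u(X)\ne0)\le C_1h/\sqrt n$.

**(b)** If $b\ge25\sqrt n$ and $L$ is the loss of $\hat\theta_++bu$, then every $\hat L$ satisfies
$$\mathbb P\big(|\hat L(X)-L|\ge b\sqrt n/2\big)\ge c\,h/\sqrt n .$$

**(c)** Every estimator $T$ satisfies $\mathbb P\big(|T(X)-u(X)^\top\theta|\ge\sqrt n/3\big)\ge c\,h/\sqrt n$.

*Proof.* Split $x\in\mathbb R^d$ into one coordinate $x_0$, blocks $x^{(j,i)}\in\mathbb R^n$ for $0\le j<l$ and $1\le i\le h$, and the remaining coordinates.

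*The prior.* Set $\vartheta_0=\sqrt n$ and $\vartheta^{(j,i)}=e^{-j/\sqrt n}\xi^{(j,i)}$, where the $\xi^{(j,i)}$ are independent with law $\pi_n$. Set the remaining coordinates to zero. Let $J=\lfloor\eta U\sqrt n\rfloor$. Then $\theta^{(J,i)}=s\,\xi^{(J,i)}$, with $s=e^{\eta U-J/\sqrt n}\in[1,e^{1/\sqrt n}]$.

*The map $u$.* The intervals $I_j=[\sqrt n\,e^{j/\sqrt n},\sqrt n\,e^{(j+1)/\sqrt n})$, $0\le j<l$, are disjoint and have length at least 1. Suppose that $\|x\|^2\le100d$, that $x_0\in I_j$, and that $x^{(j,i)}\in A$ for some $i$. Take the first such $i$, and let $u(x)$ equal $v(x^{(j,i)})$ in block $(j,i)$ and zero elsewhere. In all other cases set $u(x)=0$. Part (a) follows from Lemma 3(b) after conditioning on $X_0$.

*The selected block.* For $1\le i\le h$, let $E_i$ be the event that:

- $X_0\in I_J$;
- $X^{(J,i')}\notin A$ for all $i'<i$;
- the part of $X$ outside block $(J,i)$ has squared norm at most $90d$.

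Condition on $U$. Since $\theta_0\in I_J$, the first requirement holds with probability at least $\mathbb P(0\le Z_1\le1)>1/3$. The second fails with probability at most $1/10$, by Lemma 3(b) and (5). The third fails with probability at most $1/10$, because $\mathbb E(\|X\|^2|U)\le(1+e^2)d<9d$. Thus $\mathbb P(E_i)\ge1/10$.

The events $F_i=E_i\cap\{X^{(J,i)}\in A\}$ are disjoint. On $F_i$, we have $\|X\|^2\le93d$, and $u$ selects block $(J,i)$.

*The error on $F_i$.* Condition on $U$ and on the coordinates of $(\theta,X)$ outside block $(J,i)$, at values for which $E_i$ holds. The remaining variables are $\xi=\xi^{(J,i)}\sim\pi_n$ and $y=X^{(J,i)}\sim N_n(s\xi,I_n)$. The report $\hat L$ is now a function of $y$ alone. For $y\in A$,
$$L=K(y)+\|\alpha(y)\,y+b\,v(y)-s\xi\|^2=:L(\xi),$$
where $K(y)$ and the shrinkage factor $\alpha(y)\in[0,1]$ do not depend on $\xi$. For $\xi\in G_1(y)$, inequality (4) gives
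$$L(\xi)-L(w(y))\ \ge\ 1.4\,b\sqrt n-\|\alpha(y)y-s\,w(y)\|^2\ \ge\ 1.4\,b\sqrt n-9n\ \ge\ b\sqrt n .$$
Whatever its value, $\hat L$ therefore errs by at least $b\sqrt n/2$ either on $G_0(y)$ or on all of $G_1(y)$. By Lemma 4 and Lemma 3(a), the conditional probability that $y\in A$ and such an error occurs is at least $c_1c_2/\sqrt n$. Multiplying by $\mathbb P(E_i)$ and summing over $i$ proves (b).

For (c), the target on $F_i$ is $s\,v(y)^\top\xi$. By (4), its values on $G_0(y)$ and $G_1(y)$ differ by at least $0.7\sqrt n$, and the same argument applies. ∎

The next lemma, proved in the Appendix, shows that such perturbations can retain the Stein effect.

**Lemma 5.** Let $d$ be large. Suppose that $f:\mathbb R^d\to\mathbb R^d$ vanishes for $\|x\|^2>100d$, that $\|f\|\le d$, and that $\sup_\theta\mathbb E_\theta\|f(X)\|^2\le10^{-7}d$. Then $\hat\theta_++f$ dominates $X$ under squared error loss, and is therefore minimax.

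## 4. Minimax findings

### 4.1. Losses with a bounded second moment

**Theorem 3.** For large $d$, all $r\ge5d$ and all $\eta\in[0,1]$,
$$c\,r\sqrt{d/\bar\eta}\ \le\ \sup_{\hat\theta\in\mathcal C(r)}M_{2,\eta}(\hat\theta)\ \le\ C\,r\sqrt{d/\bar\eta}.$$
In particular,
$$c\,r\,d^{3/4}\ \le\ \sup_{\hat\theta\in\mathcal C(r)}\ \inf_{\hat L}\ \sup_\theta\ \mathbb E_\theta(\hat L-L)^2\ \le\ C\,r\,d^{3/4}.$$
For $r=5d$, the lower bounds hold for a first-stage estimator that dominates $X$.

*Proof.* The upper bound follows from Theorem 1(a) and Lemma 1.

For the lower bound, take
$$h=1,\qquad n=\big\lfloor(d/\bar\eta)^{2/3}/625\big\rfloor. \tag{6}$$
Then $n\le d/625$, and $n\to\infty$ with $d$, uniformly in $\eta$. Also $n(l+1)\le\eta n^{3/2}+2n\le d$. So (5) holds for large $d$.

Let $u$ be given by Theorem 2, and set $\hat\theta=\hat\theta_++bu$ with
$$b^2=\frac{r\,n^{1/4}}{100\sqrt{C_1}} .$$
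For large $d$ we have $b\ge25\sqrt n$. By Minkowski's inequality and Theorem 2(a), for every $\theta$,
$$(\mathbb E_\theta L^2)^{1/4}\le\sqrt{d+1}+\sqrt{d-2}+b\,(C_1/\sqrt n)^{1/4}\le2\sqrt d+\sqrt r/10<\sqrt r .$$
Hence $\hat\theta\in\mathcal C(r)$. The minimax risk is at least the Bayes risk, so Theorem 2(b) gives
$$M_{2,\eta}(\hat\theta)\ge c\,b^2\sqrt n\ge c\,r\,n^{3/4}\ge c\,r\sqrt{d/\bar\eta}.$$
Finally, for $r=5d$ we have $b\le d$ and $\mathbb E_\theta\|bu\|^2\le Cd\,n^{-1/4}$. Lemma 5 then applies for large $d$. ∎

**Remark 1.**

(I) For $\eta=0$, the hard estimator coincides with the positive-part James–Stein estimator except on an event whose probability is $O(d^{-1/2})$ under every $\theta$.

(II) Discontinuity is not the source of the difficulty. The map $bu$ is bounded with compact support, so its mollifications converge to it in $L^4(\mathbb P_\theta)$, uniformly in $\theta$. The lower bound on $M_{2,\eta}$ therefore holds for some Lipschitz member of $\mathcal C(r)$, with a large Lipschitz constant. Stein's unbiased estimator exists for that member, but neither it nor any competitor improves on the rate.

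(III) The upper bound depends on the error distribution. Let the errors be uniform on $(-1,1)^d$, and let $\hat\theta$ round each coordinate to the nearest even integer. Then $L=0$ for $\theta\in\{0,2,\dots,2k\}^d$ and $L=d$ for $\theta\in\{1,3,\dots,2k+1\}^d$. The uniform priors on these two sets give marginals whose total variation distance tends to zero as $k\to\infty$. The minimax risk is thus at least $d^2/4$.

### 4.2. Estimators that stay close to $X$

The estimator in Theorem 3 occasionally moves much farther than $\sqrt d$ from $X$. The class $\mathcal B$ excludes this. Under quartic second-stage loss, the exponent is nevertheless unchanged.

**Theorem 4.** For large $d$ and all $\eta\in[0,1]$,
$$c\,d^3/\bar\eta\ \le\ \sup_{\hat\theta\in\mathcal B}M_{4,\eta}(\hat\theta)\ \le\ C\,(d^3/\bar\eta)\log^2d .$$
The lower bound holds for a first-stage estimator that dominates $X$. For $\eta=0$, the fourth root of the worst minimax risk lies between $c\,d^{7/8}$ and $C\,d^{7/8}\sqrt{\log d}$.

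*Proof.* The upper bound follows from Theorem 1(b) and Lemma 1. For the lower bound, use (6) with $b=\sqrt d\ge25\sqrt n$. The estimator $\hat\theta_++bu$ belongs to $\mathcal B$. It dominates $X$ by Lemma 5, since $\mathbb E_\theta\|bu\|^2\le C_1d/\sqrt n$. Theorem 2(b) gives $M_{4,\eta}\ge c\,d^2n^{3/2}\ge c\,d^3/\bar\eta$. ∎

**Example 2.** (Penalized least squares) For $\eta=0$, the same order is attained by a procedure of a familiar kind. Take $n=d$ in Lemma 3, and let $\hat\theta(x)$ minimize
$$\|x-\mu\|^2+2d\,\mathbb I\big(\mu\notin\{w_1,\dots,w_N\}\big)$$
over $\mu\in\mathbb R^d$. Then $\hat\theta\in\mathcal B$.

For $x\in A$, the nearest codeword $w$ satisfies $\|x-2w\|^2\le2d$, hence $\|x-w\|^2\le\|x\|^2/2<2d$, and so $\hat\theta(x)=w$. Under $\pi_d$, the case $\theta=w$, in which $L=0$, contributes at least $m_0(x)/2$ to the marginal density, by (3). By Anderson's inequality, means with $L\ge d/4$ contribute at least $m_0(x)/4$. Every $\hat L$ therefore errs by at least $d/8$ with probability at least $c/\sqrt d$. Consequently $M_{4,0}(\hat\theta)\ge c\,d^{7/2}$ and $M_{2,0}(\hat\theta)\ge c\,d^{3/2}$.

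So far, the large errors have been rare. With about $\sqrt n$ blocks at each signal strength, they occur with probability bounded away from zero.

**Theorem 5.** Let $d$ be large, $\eta\in[0,1]$ and $\tilde\eta=\max(\eta,d^{-1/3})$. There is an estimator $\hat\theta\in\mathcal B$, dominating $X$, such that
$$\inf_{\hat L}\ \sup_\vartheta\ \mathbb P_{\vartheta,\eta}\big(|\hat L-L|\ge c\,d^{3/4}\tilde\eta^{-1/4}\big)\ge c. \tag{7}$$
For $\eta=0$, the error in (7) is $c\,d^{5/6}$. For $d^{-1/3}\le\eta\le1$, the order in (7) is the largest possible over $\mathcal B$, and
$$c\,d^{3/2}\eta^{-1/2}\ \le\ \sup_{\hat\theta\in\mathcal B}M_{2,\eta}(\hat\theta)\ \le\ C\,d^{3/2}\eta^{-1/2}.$$

*Proof.* Take
$$n=\Big\lfloor\tfrac12\sqrt{d/\tilde\eta}\Big\rfloor,\qquad h=\Big\lfloor\frac{\sqrt n}{10C_1}\Big\rfloor,\qquad b=10^{-4}\sqrt d. \tag{8}$$
Then $\sqrt d/2-1\le n\le d^{2/3}/2$ and $nhl\le(\eta n^2+n^{3/2})/10\le d/5$. For large $d$, condition (5) holds, $b\ge25\sqrt n$, and $h/\sqrt n\ge1/(20C_1)$.

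The estimator $\hat\theta_++bu$ belongs to $\mathcal B$, and it dominates $X$ by Lemma 5. Since $b\sqrt n\ge c\,d^{3/4}\tilde\eta^{-1/4}$, Theorem 2(b) gives (7), and hence the lower bound on $M_{2,\eta}$. The upper bound is Theorem 3 with $r=10d$. Chebyshev's inequality then shows that the order in (7) cannot be increased when $\eta\ge d^{-1/3}$. ∎

**Remark 2.** Because (7) is a statement in probability, it carries over to the scale invariant second-stage losses $\rho(\hat L/L)$ studied by Allard and Marchand (2023). For $\hat\theta\in\mathcal B$, we have $L\le16d$ outside an event of exponentially small probability. With $\eta=0$, a relative error $c\,d^{-1/6}$ is therefore unavoidable with probability at least $c$.

If $\rho$ is bowl-shaped with $\rho(1)=0$ and $\rho''(1)>0$, the estimator of Theorem 5 thus has minimax second-stage risk at least $c_\rho\,d^{-1/3}$. For comparison, their minimax risk for $\hat\theta=X$ and $\rho(t)=(\log t)^2$ is $\mathbb V(\log\chi_d^2)\sim2/d$.

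### 4.3. Estimation after selection

The same analysis applies to a linear combination $u(X)^\top\theta$ chosen by a known but arbitrary rule with $\|u\|\le1$. The naive estimator $u(X)^\top X$ can have mean squared error $d$, as it does for $u(x)=x/\|x\|$ and $\theta=0$. This is the scale of the Scheffé bound in post-selection inference (Berk, Brown, Buja, Zhang and Zhao, 2013).

**Corollary 1.** For large $d$ and $\eta\in[0,1]$,
$$c\sqrt{d/\tilde\eta}\ \le\ \sup_{\|u\|\le1}\ \inf_T\ \sup_\vartheta\ \mathbb E_{\vartheta,\eta}\big\{T(X)-u(X)^\top\theta\big\}^2\ \le\ C\sqrt{d/\bar\eta}.$$
The exact order is $\sqrt{d/\eta}$ when $\eta\ge d^{-1/3}$. For $\eta=0$, the order lies between $d^{2/3}$ and $d^{3/4}$.

*Proof.* For a prior as in Section 3.1, the Bayes risk is $\mathbb E(u^\top\Sigma u)\le(\mathbb E\operatorname{tr}\Sigma^2)^{1/2}$. Lemmas 1 and 2(a) give the upper bound. The lower bound is Theorem 2(c) with the choices (8). ∎

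## 5. Concluding remarks

The rate $\sqrt d$ of the known minimax solutions does not extend to general first-stage estimators, even minimax ones. When the loss has second moment of order $d^2$, the worst-case root mean squared error is exactly of order $d^{7/8}$. The hardest means must be finely tuned: averaging the risk over signal strengths within a fixed ratio lowers the exact order to $d^{3/4}$.

One case is not settled here. For the class $\mathcal B$ and $\eta<d^{-1/3}$, our bounds in root mean square and in probability do not match. At $\eta=0$ they are $d^{5/6}$ and $d^{7/8}$. By the proof of Theorem 1, the smaller order would be the correct one if the expected largest eigenvalue of $\operatorname{Cov}(\theta|X)$ were $O(d^{2/3})$ uniformly over priors. We have not been able to prove or disprove this. Also, the loss estimators attaining our upper bounds come from a compactness argument, and no efficient way of computing them is claimed.

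## Appendix

### A.1. Proof of Lemma 1

Let $R(\vartheta,T)=\mathbb E|T(X)-\psi(\theta,X)|^p$ for fixed $\vartheta$. Fix $\vartheta_1,\dots,\vartheta_k$ and $\epsilon>0$. The vectors in $\mathbb R^k$ that dominate $(R(\vartheta_i,T))_{i\le k}$ coordinatewise, for some bounded $T$, form a nonempty convex set.

Suppose that this set misses the open orthant $\{z:\max_iz_i<B+\epsilon\}$. A separating hyperplane then yields a prior on the $\vartheta_i$ under which every bounded $T$ has Bayes risk at least $B+\epsilon$. Truncating the estimator given by the hypothesis contradicts this.

The sets $K_{\vartheta,\epsilon}=\{T\in L^p(\mathbb P_0):R(\vartheta,T)\le B+\epsilon\}$ therefore have the finite intersection property. They are convex. They are closed by Fatou's lemma, since all the laws of $X$ are equivalent, and so they are weakly closed. Each $K_{0,\epsilon}$ is bounded, hence weakly compact. The intersection of all the sets is thus nonempty, and any of its members is the required estimator. ∎

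### A.2. Proof of Lemma 3

Draw $w_1,\dots,w_N$ independently and uniformly from the sphere of radius $\sqrt n$. We show that (a) holds with probability bounded away from zero, and that (b) holds with probability tending to one. In this proof $Z\sim N_n(0,I_n)$.

*Coverage of one point.* Let $S=\{y:2n\le\|y\|^2\le2n+\sqrt n\}$. For $y\in S$, the condition $y\in A(w_1)$ places the cosine of the angle between $y$ and $w_1$ in an interval of length $1/(\|y\|\sqrt n)$. The left endpoint of that interval is
$$\frac{\|y\|^2+2n}{4\|y\|\sqrt n}=\frac{t+t^{-1}}{2\sqrt2}=\frac1{\sqrt2}+O(n^{-1}),\qquad t=\frac{\|y\|}{\sqrt{2n}}=1+O(n^{-1/2}).$$
The cosine has density $\kappa_n(1-z^2)^{(n-3)/2}$, with $\kappa_n$ of order $\sqrt n$. Hence $p(y)=\mathbb P(y\in A(w_1))$ satisfies
$$c/\sqrt n\le N\,p(y)\le C/\sqrt n\quad\text{for }y\in S, \tag{9}$$
and $p(y)=0$ outside $S$.

*Part (a).* By the central limit theorem, $\int_Sm_0\ge c$. By (9),
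$$\mathbb E\int_Am_0=\int_S\{1-(1-p)^N\}\,m_0\ \ge\ c/\sqrt n .$$
By rotation invariance, every choice of the points satisfies $\int_Am_0\le\int_SNp\,m_0\le C/\sqrt n$. So $\int_Am_0$ exceeds half its mean with probability bounded away from zero.

*Part (b).* The set $A$ lies in the ball of radius $2\sqrt n$. Means with $\|\mu\|>4\sqrt n$ therefore give $A$ probability at most $e^{-n/2}$, and we may assume $\|\mu\|\le4\sqrt n$.

Put $Q_w(\mu)=\mathbb P(\mu+Z\in A(w))$, which is a 1-Lipschitz function of $\mu$. The variable $\|\mu-2w+Z\|^2$ is the sum of a $\chi^2_{n-1}$ variable and an independent one. Its density is thus at most $C/\sqrt n$, and
$$Q_w(\mu)\le C/\sqrt n\quad\text{for all }w,\mu. \tag{10}$$

Call $w$ *near* $\mu$ if $\|\mu-2w\|<1.1\sqrt n$. Suppose that $w$ is not near $\mu$. If $\|Z\|^2\ge0.9n$ and the component of $Z$ along $\mu-2w$ is at least $-0.04\sqrt n$, then $\|\mu-2w+Z\|^2>2n$. Hence, for an absolute constant $c_3>0$ and large $n$,
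$$Q_w(\mu)\le\epsilon_n:=e^{-c_3n}\quad\text{when }w\text{ is not near }\mu. \tag{11}$$

We first count the near points. The ball of radius $4\sqrt n$ has a $0.1\sqrt n$-net with at most $81^n$ points. If $\mu'$ is a net point within $0.1\sqrt n$ of $\mu$, then every $w_i$ near $\mu$ lies in the ball of radius $0.6\sqrt n$ about $\mu'/2$. By monotonicity of surface area for convex bodies, this ball covers at most a fraction $0.6^{n-1}$ of the sphere. The expected number of the $w_i$ in it is therefore at most $2^{n/2}0.6^{n-1}\le0.9^n$ for large $n$, and the probability that it contains 50 of them is at most $0.9^{50n}$. Since $81\cdot0.9^{50}<1/2$, with probability tending to one no $\mu$ has 50 near points.

Next consider $H(\mu)=\sum_i\min\{Q_{w_i}(\mu),\epsilon_n\}$. By (9) and Fubini's theorem, $\mathbb EH(\mu)\le a_n:=C/\sqrt n$. The inequality $e^z\le1+2z$ on $[0,1]$ gives $\mathbb Ee^{H(\mu)/\epsilon_n}\le e^{2a_n/\epsilon_n}$, so
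$$\mathbb P\{H(\mu)\ge3a_n\}\le e^{-a_n/\epsilon_n}.$$
This bound is doubly exponentially small in $n$. The function $H$ is $N$-Lipschitz, and a net of mesh $1/(Nn)$ has $e^{O(n^2)}$ points. With probability tending to one, therefore, $H(\mu)\le3a_n+1/n$ for all $\|\mu\|\le4\sqrt n$.

On the intersection of these two events, (10) and (11) give
$$\mathbb P(\mu+Z\in A)\le\sum_iQ_{w_i}(\mu)\le50\,C/\sqrt n+H(\mu)\le C_1/\sqrt n. \qquad ∎$$

### A.3. Proof of Lemma 5

The James–Stein estimator has risk $d-(d-2)^2\,\mathbb E_\theta\|X\|^{-2}$, and its positive part has no larger risk (Lehmann and Casella, 1998, Chapter 5). By the Jensen and Cauchy–Schwarz inequalities,
$$\mathbb E_\theta\|\hat\theta_++f-\theta\|^2\le d-\frac{(d-2)^2}{d+\|\theta\|^2}+3\big(d\,\mathbb E_\theta\|f\|^2\big)^{1/2}.$$

If $\|\theta\|\le20\sqrt d$, the subtracted term exceeds $d/500$, and the last term is less than $d/1000$.

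If $\|\theta\|>20\sqrt d$, then $\mathbb P_\theta(\|X\|\le10\sqrt d)\le e^{-\|\theta\|^2/8}$. The last term is then at most $3d^{3/2}e^{-\|\theta\|^2/16}\le18\,d^{3/2}/\|\theta\|^2$, while the subtracted term is at least $(d-2)^2/(2\|\theta\|^2)$.

In both cases the risk is less than $d$ when $d$ is large. ∎
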